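\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sbw}{S_{\mathrm{bw}}}
\newcommand{\cG}{\mathcal{G}}

\title{Tight bounds on the space complexity of Directed Acyclic Graph\\ computations at every density and genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is proved that every DAG with $m$ edges, maximum in-degree $d$, and orientable genus at most $g$, where $2\le g\le m$, can be pebbled with $O(\sqrt{gm}/\log g+d)$ pebbles. The case $g=m$ is the $O(m/\log m+d)$ bound of Bilardi and De Stefani. For $n$-vertex DAGs with $g\le n$, the result improves the main term of the $O(\sqrt{gn}+d)$ separator bound by a factor of $\log g$. Together with the trivial bound $n$, it is optimal up to a constant factor for all feasible $n,m,d,g$ with $d,g\ge2$, even if white pebbles are allowed. The upper bound rests on \emph{frames}, systems of curves on a surface whose cost drops when the DAG is split, unless the DAG has a small separator. The lower bound rests on a \emph{sweep} through nested periods of a schedule. The sweep also determines the worst-case pebbling number of DAGs of given topological depth. For a constant $c>0$ and all $d\ge2$ and $S\le cn$, it further shows that pebbling in space $S$ can require $S\,2^{2^{\Omega(dn/S)}}$ moves.
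\end{abstract}

\section{Introduction}

The \emph{pebble game}~\cite{PH} measures the memory needed to execute a straight-line computation when values may be discarded and recomputed. The computation is represented by a Directed Acyclic Graph (DAG) $G$, and a pebble stands for a stored value. The \emph{pebbling number} $S(G)$ is the least number of pebbles with which every vertex can be reached. A basic problem is to determine how large $S(G)$ can be, given the size and the structure of $G$.

Hopcroft, Paul, and Valiant~\cite{HPV} proved that $O(n/\log n)$ pebbles suffice for DAGs with $n$ vertices and bounded in-degree. For maximum in-degree $d$, Loui~\cite{Loui} obtained $O(dn/\log n)$. Bilardi and De Stefani~\cite{BD} sharpened this to $O(m/\log m+d)$ for DAGs with $m$ edges. A second line of work uses separators. It starts with the planar bound of Lipton and Tarjan~\cite{LiT} and leads to $O(\sqrt{gn}+d)$ for DAGs of genus $g\ge1$~\cite{BD}. Matching lower bounds were known in two special cases: $m=O(n)$ for the first line~\cite{PTC,GT}, and constant genus for the second~\cite{Cook,Klawe}. This leaves two questions. Can the logarithmic saving of~\cite{HPV} be combined with the saving due to separators? Must the worst-case space grow in proportion to the average in-degree?

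This work answers both affirmatively. For DAGs with at most $n$ vertices, at most $m$ edges, in-degree at most $d$, and orientable genus at most $g$, the worst-case pebbling number is
\begin{equation}\label{eq:main}
\Theta\left(\min\left\{n,\ \frac{\sqrt{gm}}{\log g}+d\right\}\right)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:main}), provided that
\begin{equation}\label{eq:range}
2\le d<n,\qquad d\le m,\qquad 2\le g\le m\le\min\{dn,\ 3n+6g\}.
\end{equation}
Apart from $d,g\ge2$, these inequalities hold for the parameters of every DAG. For example, a DAG with bounded in-degree and genus $\sqrt n$ can be pebbled with $O(n^{3/4}/\log n)$ pebbles, whereas the earlier bounds give $O(n^{3/4})$. In the other direction, some DAGs of in-degree $O(\log n)$ need $\Omega(n)$ pebbles. All lower bounds in this paper hold for the more powerful black-white game~\cite{CS}.

The lower bound technique has two further applications. It shows that the $O(\sqrt{ml}+d)$ bound of~\cite{BD} for topological depth $l$, combined with the other known bounds, is optimal (Theorem~\ref{thm:depth}). It also extends the time-space lower bound of Lengauer and Tarjan~\cite{LeT} to arbitrary in-degree, for space up to a small constant times $n$ (Theorem~\ref{thm:time}).

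\section{Preliminaries}

Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$. All hidden constants are absolute. For a DAG $G=(V,E)$ and $U\subseteq V$, we write $G[U]$ for the induced sub-DAG and $G-U$ for $G[V\setminus U]$. Components and genus refer to the underlying undirected graph, and genus always means orientable genus. We denote by $\cG(n,m,d,g)$ the family of DAGs with at most $n$ vertices, at most $m$ edges, in-degree at most $d$, and genus at most $g$.

A move of the pebble game either places a (black) pebble on a vertex whose predecessors all carry pebbles, or removes a pebble. A \emph{full schedule} is a sequence of moves that starts and ends with no pebbles, and pebbles each vertex at least once. Its \emph{space} is the largest number of pebbles present at once, and $S(G)$ is the least space of a full schedule. The sliding moves allowed in~\cite{BD} would change $S(G)$ by at most one. In the \emph{black-white} game one may also place a white pebble on any unpebbled vertex, and remove it when all predecessors of that vertex carry pebbles. The least space in this game is $\Sbw(G)\le S(G)$.

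The pebbling number of a DAG is the maximum of those of its components. If $G$ has $n$ vertices and in-degree at most $d$, then
\begin{align}
S(G)&\le S(G-W)+|W|+d &&\text{for every } W\subseteq V,\label{eq:chal}\\
S(G)&\le S(G[L])+S(G-L)+d &&\text{if no edge enters $L$ from $V\setminus L$},\label{eq:series}\\
S(G)&=O(\sqrt{hn}+d) &&\text{if $G$ has genus at most $h$, with } h\ge1.\label{eq:sep}
\end{align}
Inequality~\eqref{eq:chal} is the \emph{challenging vertices} lemma~\cite[Lemma~7]{BD}. For~\eqref{eq:series}, follow a schedule for $G-L$. Before each placement, rerun a schedule for $G[L]$, retaining the at most $d$ pebbles that the placement needs. Bound~\eqref{eq:sep} follows from the planar case~\cite[Theorem~10]{BD}, from~\eqref{eq:chal}, and from the first of the following known facts.

\begin{itemize}
\item[(F1)] An $n$-vertex graph of genus $h$ can be made planar by deleting $O(\sqrt{hn})$ vertices~\cite{DV,Epp}.
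\item[(F2)] For $r\ge1$, the vertices of an $n$-vertex planar graph can be covered by $O(1+n/r)$ \emph{regions} of $O(r)$ vertices each, with the following properties. Each region has $O(\sqrt r)$ \emph{boundary} vertices, meaning vertices shared with other regions. Its other vertices have all their neighbors in the region~\cite{Fred}.
\item[(F3)] A simple $n$-vertex graph of genus $h$ has at most $3n+6h$ edges, and at most $2n+4h$ if it is bipartite. A connected graph has an embedding of minimum genus that is \emph{cellular}, that is, all its faces are discs~\cite{MT}.
\item[(F4)] For every $k$ there is a bipartite graph $M_k$ with $k$ vertices per side and degree $O(1)$, in which any two sets of at least $k/32$ vertices on opposite sides are joined by an edge. (A union of $D$ random perfect matchings fails with probability at most $4^ke^{-Dk/1024}$.)
\end{itemize}

\section{Frames}\label{sec:frames}

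The argument of~\cite{HPV,PTC} splits a DAG along a topological ordering. If few edges cross the split, their values can be stored. If many do, the two parts together are substantially smaller than the whole. To exploit the genus, we replace the number of edges by a measure of size that starts at $O(\sqrt{gm})$ and obeys a similar dichotomy.

Surfaces are compact and orientable. They may be disconnected and may have boundary. A \emph{frame} for an undirected graph $H$ is an embedding of $H$ in the interior of a surface $\Sigma$, together with finitely many disjoint simple curves, called \emph{fences}. A fence is either a closed curve in the interior of $\Sigma$ or an arc that meets $\partial\Sigma$ exactly at its two ends. Fences avoid the vertices of $H$ and meet its edges transversally in finitely many points, called \emph{crossings}.

Cutting $\Sigma$ along the fences leaves connected surfaces, called \emph{cells}. Each fence gives rise to two \emph{sides}, which may belong to the same cell. The \emph{weight} $w(C)$ of a cell $C$ is the total number of crossings on its sides. Its \emph{index} is
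\[
\iota(C)=a(C)-2\chi(C),
\]
where $a(C)$ is the number of sides of $C$ that are arcs, and $\chi$ is the Euler characteristic. This is a rescaling of the index familiar from the theory of train tracks~\cite{PeH}. Cutting along a closed curve preserves $\chi$, while cutting along an arc raises it by one. Hence
\begin{equation}\label{eq:index}
\sum_C\iota(C)=-2\chi(\Sigma).
\end{equation}

Let $\iota^+=\max\{\iota,0\}$. The \emph{cost} of a frame is $\sum_C\iota^+(C)\,w(C)$. Equivalently, a crossing between cells $C$ and $C'$ has \emph{charge} $\iota^+(C)+\iota^+(C')$, and the cost is the total charge. For $h\ge1$, an \emph{$h$-frame} is a frame whose cells all have genus at most $h$. We write $\Psi_h(H)$ for the least cost of an $h$-frame for $H$. A frame for $H$ is also a frame for each subgraph, with cost equal to the total charge of the crossings on that subgraph.

A frame is \emph{reduced} if every cell that has a side has index at least $1$.

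\begin{lemma}\label{lem:reduce}
Every $h$-frame can be turned into a reduced $h$-frame of no greater cost by deleting fences.
\end{lemma}
\begin{proof}
Suppose that $C$ has a side and $\iota(C)\le0$. Then $C$ is a disc with $a(C)\le2$ or an annulus with $a(C)=0$, so it has at most two sides. Among the fences that bound $C$, delete one with the largest number of crossings, say $z$.

If both sides of this fence belong to $C$, then $C$ becomes an annulus or a torus without sides. Otherwise $C$ merges with another cell $C'$. The merged cell has the genus of $C'$, index $\iota(C')+\iota(C)\le\iota(C')$, and weight $w(C')+w(C)-2z\le w(C')$. In both cases we obtain an $h$-frame of no greater cost with fewer fences. Repeat until the frame is reduced.
\end{proof}

The next lemma is the required dichotomy. The saving obtained by framing two subgraphs separately pays for a cut between their crossings.

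\begin{lemma}[Splitting a frame]\label{lem:split}
Consider a reduced $h$-frame of cost $\Psi$ for $H$, and vertex-disjoint subgraphs $H_L,H_R$ of $H$. There is a set $Z$ of crossings such that:
\begin{enumerate}
\item[(i)] $\Psi_h(H_L)+\Psi_h(H_R)\le\Psi-|Z|$;
\item[(ii)] if a connected subgraph of $H$ has no crossing in $Z$, then its crossings all lie on $H_L$ or all lie on $H_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Erase all of $H$ except $H_L\cup H_R$. Take a thin regular neighborhood of $H_L$ that avoids $H_R$ and $\partial\Sigma$. Color it \emph{left}, and color the rest of $\Sigma$ \emph{right}. The common boundary $\Delta$ of the two colors is a family of disjoint closed curves that avoids $H_L\cup H_R$. We may take it transversal to the fences. Cutting a cell along $\Delta$ divides it into \emph{fragments}. Apply the following two operations for as long as possible.

\begin{itemize}
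\item \emph{Bigon removal} (a standard move, see~\cite{FM}). Suppose that a fragment is a disc bounded by one segment of a fence and one segment of $\Delta$. Its two corners are distinct, because a closed fence meets $\Delta$ an even number of times. Slide the fence across the disc, until it runs just beyond the segment of $\Delta$. This isotopy preserves the cells, their topology, and their sides. The crossings on the moved segment disappear, the others are unaffected, and none is created.
\item \emph{Island removal}. Suppose that a fragment is a disc bounded by a closed curve of $\Delta$. Move the part of the graph inside it to a new sphere of the same color, without fences. Then switch the color of the disc, and delete the curve from $\Delta$.
\end{itemize}
Each operation decreases the number of curves of $\Delta$ plus the number of their intersections with fences, so the process ends.

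Let $C$ be a cell with a side, so that $\iota(C)\ge1$. The indices of its fragments sum to $\iota(C)$. Indeed, cutting along a closed curve of $\Delta$ changes neither $a$ nor $\chi$. Cutting along an arc of $\Delta$ raises $\chi$ by one and $a$ by two, since each endpoint either divides an arc side or opens a closed side.

No fragment of $C$ has negative index. Such a fragment would be a disc with at most one arc side. If its boundary contained no part of $\Delta$, it would be $C$ itself, which has positive index. If its boundary were a closed curve of $\Delta$, it would be an island. Otherwise its boundary contains an arc of $\Delta$ with both ends on the only arc side, and it would be a bigon.

Call a fragment of $C$ its \emph{heir} if it has index $\iota(C)$. By the last two paragraphs, $C$ has at most one heir, and every other fragment has index between $0$ and $\iota(C)-1$. Call a crossing of the original frame \emph{kept} if it lies on $H_L\cup H_R$, survives the operations, and has an heir on both sides. Let $Z$ consist of all other crossings of the original frame.

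Now cut the surface along $\Delta$. The left components form an $h$-frame for $H_L$, and the right components form one for $H_R$. Their cells are the fragments. No charge has increased, and each crossing of $Z$ has either disappeared or lost at least one unit of charge. Since all original charges were positive, (i) follows.

Finally, give each cell that has an heir the color of that heir. A kept crossing on $H_L$ has left cells on both sides, and a kept crossing on $H_R$ has right cells on both sides. In the original embedding, a connected subgraph passes from one cell to another only at crossings. If all its crossings are kept, they therefore have the same color. This proves (ii).
\end{proof}

We next construct the frames from which the recursion starts.

\begin{lemma}\label{lem:initial}
Let $g,k\ge1$ be integers. Let $H$ be a connected graph with at most $2gk^2$ vertices and degree at most $3$, cellularly embedded in a closed surface of genus at most $g$. There is a set $F$ of $O(k\sqrt g)$ edges such that each component of $H-F$ either has $O(k^2)$ vertices or has a $\sqrt g$-frame of cost $O(gk)$.
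\end{lemma}
\begin{proof}
\emph{Step 1: a partition with small boundaries.} By (F1), deleting a set $F_0$ of $O(gk)$ edges makes $H$ planar. In $H-F_0$, attach a path of $k$ new vertices to each endpoint of an edge of $F_0$. The result is a planar graph with $O(gk^2)$ vertices. By (F2) with $r=k^2$, it is covered by $O(g)$ regions with $O(k^2)$ vertices and $O(k)$ boundary vertices each.

A region contains $O(k)$ endpoints of edges of $F_0$. Indeed, such an endpoint, together with its attached path, either lies wholly in the region or includes a boundary vertex of the region. Assign each vertex of $H$ to one region containing it. An edge that leaves the class of a region belongs to $F_0$ or is incident with a boundary vertex of that region. So, for some constant $\kappa$, each of the $O(g)$ classes has at most $\kappa k^2$ vertices and at most $\kappa k$ leaving edges.

\emph{Step 2: few connected pieces.} Start with the components of the classes as \emph{pieces}. There are $O(gk)$ edges between pieces. Call a piece \emph{small} if it has at most $\kappa k^2/2$ vertices and at most $\kappa k/2$ leaving edges, and \emph{large} otherwise. Merge two adjacent small pieces for as long as possible. Every piece still obeys the bounds of Step~1. Counting vertices and leaving edges shows that the number $\ell$ of large pieces is $O(g)$.

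Small pieces are now adjacent only to large ones. Suppose that $s$ of them have at least three neighboring pieces. Contracting the pieces and applying (F3) gives $3s\le2(s+\ell)+4g$, so $s=O(g)$. Absorb each small piece that has one or two neighbors into a neighbor that receives at least half of its leaving edges. This does not increase the number of edges leaving any large piece.

We are left with $p=O(g)$ connected pieces, each with at most $\kappa k$ leaving edges. For each piece $A$, let $F_A$ consist of its leaving edges and, if $A$ grew from a large piece, of the edges that left that piece before the absorptions. Then $|F_A|\le2\kappa k$, and every component of $H-F_A$ that meets $A$ has at most $\kappa k^2$ vertices.

\emph{Step 3: fences.} If $p=1$, use no fences. Otherwise, let $K$ be the subgraph of the dual of $H$ formed by the duals of the edges between pieces. No vertex of $K$ has degree one, since a closed facial walk cannot change piece exactly once. Since the pieces are connected, the complement of $K$ has one component for each piece, of Euler characteristic at most $1$. Euler's formula gives $|E(K)|-|V(K)|\le p+2g$. Hence the number $t$ of vertices of $K$ of degree at least $3$ is at most $2p+4g$.

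Remove a small open disc around each of these $t$ vertices, and take what remains of $K$ as the fences. The cells correspond to the pieces, and each has weight at most $\kappa k$ and index at least $-2$. By~\eqref{eq:index},
\[
\sum_C\iota^+(C)\le 4g+2t+2p=O(g).
\]
The frame therefore has cost $O(gk)$.

\emph{Step 4: cells of high genus.} The genera of the cells sum to at most $g$, so at most $\sqrt g$ cells have genus above $\sqrt g$. Let $F$ be the union of the sets $F_A$ for the corresponding pieces. A component of $H-F$ that meets one of these cells has $O(k^2)$ vertices. For any other component, discard these cells from the surface, so that the fences bounding them become boundary. No index or weight increases, and we obtain the required $\sqrt g$-frame.
\end{proof}

\section{From frames to pebbling schedules}

A \emph{host} of a DAG $G=(V,E)$ is an undirected graph $H$ whose vertices are partitioned into connected sets $H_v$, for $v\in V$, such that $H_u$ and $H_v$ are adjacent exactly when $u$ and $v$ are. For $U\subseteq V$, the subgraph $H[U]$ induced by $\bigcup_{v\in U}H_v$ is a host of $G[U]$. The genus of a DAG is at most that of any host.

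To each edge of $H$, and to the crossings on it, assign as \emph{owner} a vertex $v$ such that $H_v$ contains an endpoint of the edge. Deleting the owner from the DAG removes that edge from the host.

\begin{lemma}\label{lem:pebble}
Let $G$ be a DAG with at most $n$ vertices and in-degree at most $d$, and let $H$ be a host of $G$ that has an $h$-frame. For every integer $j\ge1$,
\[
S(G)\le\frac{4\Psi_h(H)}{j}+3^j\tau,\qquad\text{where }\tau=O(\sqrt{hn}+d).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:sep}, we can choose $\tau\ge2d+1$ so that $\tau-d$ pebbles suffice for every DAG with at most $n$ vertices, in-degree at most $d$, and genus at most $h$. We keep $n,d,h$ fixed and argue by induction on $j$. By Lemma~\ref{lem:reduce}, $H$ has a reduced $h$-frame of cost $\Psi=\Psi_h(H)$.

Every charge is at least $2$, so there are at most $\Psi/2$ crossings. After their owners are deleted, the host of each component lies in one cell, so the component has genus at most $h$. By~\eqref{eq:chal}, $S(G)\le\Psi/2+\tau$. This settles the cases $j\le2$ and $\Psi=0$.

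Let $j\ge3$ and $\Psi>0$. In a topological ordering of $G$, let $L$ be the longest prefix such that the crossings on $H[L]$ have total charge at most $\Psi/2$. Let $v$ be the next vertex, and let $R$ be the remaining suffix. By the maximality of $L$, the crossings on $H[R]$ also have total charge at most $\Psi/2$. Apply Lemma~\ref{lem:split} to $H[L]$ and $H[R]$, obtaining a set $Z$.

If $|Z|>\Psi/j$, apply~\eqref{eq:chal} with $W=\{v\}$, and then~\eqref{eq:series}. By the inductive hypothesis and Lemma~\ref{lem:split}(i),
\[
S(G)\le S(G[L])+S(G[R])+2d+1
\le\frac{4(\Psi-|Z|)}{j-1}+2\cdot3^{j-1}\tau+\tau
\le\frac{4\Psi}{j}+3^j\tau .
\]

If $|Z|\le\Psi/j$, let $W$ be the set of owners of the crossings in $Z$. By Lemma~\ref{lem:split}(ii), the host of each component of $G-W$ inherits an $h$-frame of cost at most $\Psi/2$. By~\eqref{eq:chal} and the inductive hypothesis,
\[
S(G)\le\frac{2\Psi}{j-1}+3^{j-1}\tau+\frac{\Psi}{j}+d\le\frac{4\Psi}{j}+3^j\tau,
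\]
because $2/(j-1)\le3/j$.
\end{proof}

\section{General upper bound on pebbling number}

\begin{theorem}[General upper bound]\label{thm:upper}
If $G\in\cG(n,m,d,g)$ and $2\le g\le m$, then
\[
S(G)=O\left(\frac{\sqrt{gm}}{\log g}+d\right).
\]
\end{theorem}
\begin{proof}
Fewer than $\sqrt m$ vertices have in-degree above $\sqrt m$. By~\eqref{eq:chal}, deleting them costs at most $\sqrt m+d$ pebbles. It remains to pebble each component $G'$ of the rest. It has at most $m+1$ vertices and in-degree at most $\sqrt m$, and we may assume that it has an edge.

Embed $G'$ cellularly in a closed surface of genus at most $g$. Expand each vertex into a path with one vertex for each incident edge, following the cyclic order of the edges. This gives a cellularly embedded host $H$ with degree at most $3$ and at most $2m$ vertices.

Apply Lemma~\ref{lem:initial} with $k=\lceil\sqrt{m/g}\,\rceil\le2\sqrt{m/g}$, and delete the owners of the edges in $F$. By~\eqref{eq:chal}, this costs $O(\sqrt m)$ pebbles. The host of each remaining component lies in a component of $H-F$, so there are two cases.

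A component with $O(k^2)$ vertices needs $O(k\sqrt g+\sqrt m)=O(\sqrt m)$ pebbles, by~\eqref{eq:sep}. Any other component has a host with a $\sqrt g$-frame of cost $O(\sqrt{gm})$. For such a component, Lemma~\ref{lem:pebble} applies with $h=\sqrt g$ and $\tau=O(g^{1/4}\sqrt m)$. Choosing $j=\lceil(\log_3g)/8\rceil$ bounds its pebbling number by
\[
O\left(\frac{\sqrt{gm}}{\log g}+g^{3/8}\sqrt m\right)=O\left(\frac{\sqrt{gm}}{\log g}\right).\qedhere
\]
\end{proof}

If $2\le g\le n$, then by (F3) we may take $m=9n$, and the bound becomes $O(\sqrt{gn}/\log g+d)$.

\section{General lower bound on pebbling number}\label{sec:lower}

The hard DAGs are derived from the depth-robust graphs of Erd\H{o}s, Graham, and Szemer\'edi~\cite{EGS}. We first recall the property of these graphs that is needed. We then turn it into a pebbling bound, and adapt the graphs to the given parameters.

\subsection{Robust DAGs}

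Let $p:\mathbb Z\to\mathbb R_{\ge0}$ have finite support, and write $p(I)=\sum_{y\in I}p(y)$. An integer $x$ is \emph{$\alpha$-light} for $p$ if $p(I)\le\alpha|I|$ for every interval of integers $I$ that contains $x$. Otherwise $x$ is \emph{$\alpha$-heavy}, and a violating interval is a \emph{witness} for $x$. Part (a) below is the discrete Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:maximal}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] At most $2p(\mathbb Z)/\alpha$ integers are $\alpha$-heavy.
\item[(b)] If $x$ is $\alpha$-light, $\beta\ge2\alpha$, and $r\ge1$, then at most $6\alpha r/\beta$ of the integers $x-r,\dots,x-1$ are $\beta$-heavy.
\end{enumerate}
\end{lemma}
\begin{proof}
A minimal family of witnesses that covers the heavy integers covers no point more than twice. Summing $|I|<p(I)/\alpha$ over the family proves (a).

For (b), let $I$ witness that some $y\in[x-r,x)$ is $\beta$-heavy. If $|I|\ge r$, then $p(I)>\alpha(|I|+r)$, and $I\cup[y,x]$ would witness that $x$ is $\alpha$-heavy. So $I$ lies in $(x-2r,x+r]$, an interval of weight at most $3\alpha r$. Apply (a), with threshold $\beta$, to the restriction of $p$ to this interval.
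\end{proof}

Let $B$ be a DAG on $[N]$ whose edges go from smaller to larger numbers. Its vertices will be called \emph{positions}. We say that $B$ is \emph{robust} if the following holds for every $X\subseteq[N]$: whenever positions $y<x$ are both $\frac18$-light for the indicator function of $X$, there is a directed path from $y$ to $x$ that avoids $X$. The next lemma is essentially due to~\cite{EGS}; see also~\cite{ABP18}. A proof is included for completeness.

\begin{lemma}\label{lem:robust}
For every $N\ge1$ there is a robust DAG $B_N$ on $[N]$ with in-degree at most $c_1\log N$, where $c_1$ is a constant.
\end{lemma}
\begin{proof}
Assume $N\ge2$. For $0\le j\le\lceil\log N\rceil$, consider the intervals of $2^{j+2}$ integers that start at a multiple of $2^{j+1}$. Identify both sides of $M_{2^{j+2}}$ with such an interval. Add the edge $(u,v)$ whenever $1\le u<v\le N$ and the left copy of $u$ is adjacent to the right copy of $v$. The in-degree is $O(\log N)$.

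Let $I<I'$ be adjacent intervals in $[N]$, both of length $q$. Then any set of at least $q/4$ positions of $I$ sends an edge to any set of at least $q/4$ positions of $I'$. This follows from (F4), for the $j$ with $2^{j-1}<q\le2^j$.

Let $X,y,x$ be as in the definition, so that $x,y\notin X$. We claim that, for $1\le r\le x-y+1$, at most $r/4$ positions of $[y,y+r)\setminus X$ are unreachable from $y$ in $B_N-X$. This is clear for $r=1$. For $r\ge2$, put $q=\lfloor r/2\rfloor$. By induction and the lightness of $y$, at most $\frac38(r-q)\le\frac34q$ of the first $r-q$ positions are in $X$ or unreachable. So at least $q/4$ of the last $q$ of them are reachable. Consequently, fewer than $q/4$ of the next $q$ positions lack a reachable predecessor, and the claim follows.

Thus at least $5/8$ of the positions in $[y,x]$ are reachable from $y$. Symmetrically, at least $5/8$ of them reach $x$. Some position does both.
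\end{proof}

\subsection{The sweep}

Fix a black-white schedule on a DAG $G$, and let $P_t$ be the set of pebbled vertices after $t$ moves. A \emph{period} is an interval of times $J=[s,s']$, and $s,s'$ are its \emph{ends}. A vertex is \emph{touched} in $J$ if it belongs to $P_t$ for some $t\in J$. It is \emph{free} in $J$ if it does not belong to $P_s\cup P_{s'}$. A pebble on a free vertex is both placed and removed within $J$. Whatever its color, the rules therefore imply:
\begin{itemize}
\item[$(*)$] If a vertex is free and touched in $J$, then at some time in $J$ all its predecessors carry pebbles.
\end{itemize}
In particular, if the last vertex of a directed path of free vertices is touched, then so are all vertices of the path and all their predecessors.

Let $B$ be a robust DAG on $[N]$, and let $b>0$. Suppose that each position $x$ is given sets $O_x\subseteq Y_x$ of vertices of $G$, with $|O_x|\ge b$, and that no vertex lies in more than two of the sets $Y_x$. Position $x$ \emph{fires} in $J$ if at least $b$ vertices of $O_x$ are touched in $J$. It is \emph{clean} in $J$ if $Y_x$ holds at most $b/8$ pebbles at each end of $J$.

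The sets form a \emph{$b$-model} of $B$ in $G$ if the following holds for every schedule and every period $J$. Whenever $(y,x)$ is an edge of $B$, both $y$ and $x$ are clean, and $x$ fires, at least one of these events occurs:
\begin{itemize}
\item[(A)] at some time in $J$, at least $b$ vertices of $O_y$ carry pebbles;
\item[(B)] at least $3b$ vertices of $O_y$ are touched in $J$.
\end{itemize}
In either case $y$ fires. The model is \emph{strict} if (A) always occurs.

Nested periods already appear in the recursive proofs of~\cite{PTC,GT,LeT}. Here they are chosen in a single pass over the positions.

\begin{lemma}[Sweep]\label{lem:sweep}
Let $c_0=10^{-5}$. Suppose that $G$ contains a $b$-model of a robust DAG on $N\ge2$ positions. Then every full black-white schedule for $G$ with space at most $c_0bN$ makes at least $b\,2^{N/8}$ moves. If the model is strict, there is no such schedule.
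\end{lemma}
\begin{proof}
Consider such a schedule. Lightness at time $t$ refers to the function $p_t(x)=|P_t\cap Y_x|/b$, extended by zero outside $[N]$. Put $\beta=1/128$ and $\alpha=\beta/24$. We maintain a period $J$ and a current position $x$ such that:
\begin{itemize}
\item $x$ fires in $J$ and is $\beta$-light at both ends of $J$;
\item each end of $J$ is labeled with a position that is $\alpha$-light at that time.
\end{itemize}
Initially $J$ is the whole schedule, $x=N$, and both labels are $N$. We examine $y=N-1,N-2,\dots,1$ in turn. If $y$ is $\beta$-heavy at an end of $J=[s,s']$, we \emph{skip} it.

Otherwise, let $X$ be the set of positions that are not clean in $J$. Its indicator function is at most $8(p_s+p_{s'})$. Since $16\beta=1/8$, both $x$ and $y$ are $\frac18$-light for it. By robustness, there is a path of clean positions from $y$ to $x$. Following this path backward, every position on it fires, and (A) or (B) occurs for $y$.

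Cut $J$ at every interior time at which $y$ is $\alpha$-light. This divides $J$ into periods, called \emph{segments}, with consecutive segments sharing an end. There are two cases.
\begin{itemize}
\item \emph{Storing step.} If $y$ fires in some segment, replace $J$ by that segment. Then $y$ is $\alpha$-heavy at all interior times of the new period. This case applies whenever (A) occurs.
\item \emph{Halving step.} Otherwise (B) occurs. Take the shortest union of initial segments in which $y$ fires. It touches fewer than $2b$ vertices of $O_y$, so $y$ also fires in the union of the remaining segments. Replace $J$ by the shorter of these two periods.
\end{itemize}
In both cases, label each new end with $y$ and set $x=y$. The invariants are preserved.

We now count the skipped positions. Let $N=x_0>x_1>\dots>x_q$ be the successive labels of the left end, and put $x_{q+1}=1$. While its label is $x_i$, the left end does not move, and the positions examined lie in $[x_{i+1},x_i)$. By Lemma~\ref{lem:maximal}(b), at most $(x_i-x_{i+1})/4$ of them are $\beta$-heavy at that end. So the left ends cause at most $(N-1)/4$ skips, and likewise the right ends. Hence there are at least $(N-1)/2\ge N/4$ storing or halving steps.

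In the final period, the current position $x$ fires, and the two ends together hold at most $2\beta b$ pebbles on $O_x$. So at least $b/2$ vertices are free and touched. The final period therefore contains at least $b$ moves and has an interior time $t$. This time is interior to all earlier periods as well. Thus every position handled by a storing step is $\alpha$-heavy at time $t$. By Lemma~\ref{lem:maximal}(a), the number of storing steps is at most
\[
\frac{2p_t(\mathbb Z)}{\alpha}\le\frac{4c_0N}{\alpha}\le\frac N8 .
\]
At least $N/8$ halving steps remain. This is impossible for a strict model. In general, it shows that the schedule is at least $2^{N/8}$ times as long as the final period.
\end{proof}

\subsection{Hard DAGs of given density and genus}

The first construction controls the in-degree and the \emph{topological depth}, that is, the largest number of edges on a directed path. It replaces vertices by paths, as in~\cite{ABP17}.

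\begin{lemma}\label{lem:lanes}
Let $N\ge2$, $k\ge1$, and $d\ge2$ be integers. Each of the following DAGs exists with in-degree at most $d$ and with $O\bigl(Nk(1+(\log N)/d)\bigr)$ vertices.
\begin{enumerate}
\item[(a)] If $k\le d$: a DAG $G$ with $O(Nk(k+\log N))$ edges, depth at most $2N$, and $\Sbw(G)>c_0Nk/4$.
\item[(b)] A DAG on which every full black-white schedule with space at most $c_0Nk/4$ makes at least $(k/4)\,2^{N/8}$ moves.
\end{enumerate}
\end{lemma}
\begin{proof}
Take vertices $o_{x,i}$ and $z_{x,i}$ for $x\in[N]$ and $i\in[k]$. For each edge $(y,x)$ of $B_N$ and each $i$, add the edge $(z_{y,i},o_{x,i})$. For each $x$, join the vertices $o_{x,i}$ to the vertices $z_{x,i'}$ by a complete bipartite graph in case (a), and by a copy of $M_k$ in case (b).

Replace each vertex $v$ of in-degree $\delta>d$ by a directed path of $\lceil\delta/(d-1)\rceil$ vertices that ends in $v$, called its \emph{stem}. Each vertex of the stem receives between $1$ and $d-1$ of the edges that entered $v$. For $v=o_{x,i}$, the edges from the vertices $z_{y,i}$ are distributed along the stem in increasing order of $y$. Every other vertex is its own stem. The bounds on the in-degree and on the numbers of vertices and edges follow.

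In case (a), the edge from $z_{y,i}$ enters the stem of $o_{x,i}$ at most $x-y-1$ steps before its end. A path that uses this edge reaches some $z_{x,i'}$ within $x-y+1\le2(x-y)$ steps. Hence the depth is at most $2N$.

Let $b=k/4$ and $O_x=\{o_{x,i}:i\in[k]\}$, and let $Y_x$ be the union of the stems of all $o_{x,i}$ and $z_{x,i}$. Suppose that $(y,x)$ is an edge of $B_N$, both positions are clean, and $x$ fires. At most $k/8$ vertices of $Y_x\cup Y_y$ are not free. So, for at least $k/8$ indices $i$, the vertex $o_{x,i}$ is touched and the stems of $o_{x,i}$ and $z_{y,i}$ are free. By $(*)$, these vertices $z_{y,i}$ are touched.

In case (a), $(*)$ applied to one of them shows that all of $O_y$ carries pebbles at once, so (A) occurs. In case (b), $(*)$ and (F4) show that at least $31k/32\ge3b$ vertices of $O_y$ are touched, so (B) occurs. Lemma~\ref{lem:sweep} completes the proof.
\end{proof}

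The second construction controls the genus. Let $q(N)=N(1+c_1\log N)$, an upper bound on the number of vertices plus the number of edges of $B_N$.

\begin{lemma}\label{lem:matrix}
For all integers $N,k\ge1$ there is a DAG $G$ with at most $q(N)k^2$ vertices, in-degree at most $2$, genus at most $q(N)$, and $\Sbw(G)>c_0Nk$.
\end{lemma}
\begin{proof}
Assume $Nk\ge2$. Divide $[Nk]$ into $N$ consecutive groups of size $k$. Define a DAG $B$ on $[Nk]$ by joining $y<x$ whenever their groups are equal or adjacent in $B_N$.

This DAG is robust. Indeed, given $X$, let $\bar X\subseteq[N]$ be the set of groups contained in $X$. If $y$ and $x$ are $\frac18$-light for $X$, then their groups are $\frac18$-light for $\bar X$. So the groups are equal or joined by a path in $B_N-\bar X$. Choosing an element outside $X$ in each intermediate group gives a path from $y$ to $x$.

The vertices of $G$ are the pairs $(i,j)\in[Nk]^2$ such that $i=j$ or $(i,j)$ is an edge of $B$. We view them as the entries of a matrix. Each entry has an edge to the next entry in its row and to the next entry in its column, if these exist. The in-degree is at most $2$.

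Let $b=1$ and $O_x=\{(x,x)\}$, and let $Y_x$ be the union of row $x$ and column $x$. If $x$ is clean, then all of $Y_x$ is free. For each edge $(y,x)$ of $B$, there is a directed path from $(y,y)$ along row $y$ to $(y,x)$, and then along column $x$ to $(x,x)$. By $(*)$, we have a strict $1$-model of $B$, and Lemma~\ref{lem:sweep} gives the bound on $\Sbw(G)$.

The groups divide the matrix into $k\times k$ blocks, of which at most $q(N)$ are nonempty. Each nonempty block is a full grid or, on the diagonal, a triangular grid. Draw the matrix in the plane, and cover each nonempty block with a square. Consecutive nonempty blocks in a block row or block column are joined by $k$ parallel edges, which we cover with a band. Let the horizontal bands pass over the vertical ones.

This embeds $G$ in a surface that is immersed in the plane, and hence orientable. A component of the surface with $q'$ squares has at most $2q'$ bands. It therefore has Euler characteristic at least $-q'$ and genus at most $q'$. Thus $G$ has genus at most $q(N)$.
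\end{proof}

\begin{theorem}[Worst-case pebbling number]\label{thm:main}
Let $n,m,d,g$ be integers satisfying~\eqref{eq:range}. The maxima of $S(G)$ and of $\Sbw(G)$ over $\cG(n,m,d,g)$ are both
\[
\Theta\left(\min\left\{n,\ \frac{\sqrt{gm}}{\log g}+d\right\}\right).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $S(G)\le n$. By $(*)$, a star with $d$ edges entering its center needs at least $d$ pebbles. It remains to prove a lower bound of $\Omega(\sigma)$, where $\sigma=\min\{n,\sqrt{gm}/\log g\}$. We may assume that $\sigma$, and hence $m$, exceeds any fixed constant.

Suppose that $m\le6n$, and put $g'=\max\{g,6\}$. Let $N$ be the largest integer with $q(N)\le g'/6$, and let $k=\lfloor\sqrt{m/g'}\rfloor$. Then $N,k\ge1$ and $N=\Theta(g/\log g)$. The DAG of Lemma~\ref{lem:matrix} has at most $m/6\le n$ vertices, at most $m/3$ edges, and genus at most $g$. It needs $\Omega(Nk)=\Omega(\sqrt{gm}/\log g)$ pebbles.

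Suppose instead that $m>6n$. By~\eqref{eq:range}, $g\ge m/12$, so $\sigma=O(g/\log g)$. Apply Lemma~\ref{lem:lanes}(a) with $k=1$ and $N=\lfloor\varepsilon\sigma\rfloor$, for a small constant $\varepsilon>0$. The DAG has $O(N\log N)=O(\varepsilon g)$ edges. Since $g\le dn$, it has $O(\varepsilon n+\varepsilon g/d)=O(\varepsilon n)$ vertices. For $\varepsilon$ small enough, it has at most $n$ vertices and at most $g\le m$ edges, and hence genus at most $g$. It needs $\Omega(\sigma)$ pebbles.
\end{proof}

\section{Comparison with previous results}

We distinguish two ranges of the average in-degree $m/n$.

If $m=\Theta(n)$, the results of~\cite{BD} give $O(\min\{\sqrt{gn},n/\log n\}+d)$ pebbles. Theorem~\ref{thm:upper} improves the main term by an unbounded factor whenever $g\to\infty$ and $g=o(n)$. The factor is $\Theta(\log g)$ for all $g\le n/\log^2n$. Storing a balanced separator of the whole DAG cannot give this improvement, since such a separator may need $\Omega(\sqrt{gn})$ vertices~\cite{GHT}. At the two extremes, Theorem~\ref{thm:main} recovers the orders of the classical lower bounds: $\sqrt n$ for constant $g$~\cite{Cook,Klawe}, and $n/\log n$ for $g=\Theta(n)$~\cite{PTC,GT}.

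If $m/n$ is unbounded, the genus is $\Theta(m)$, and Theorem~\ref{thm:upper} agrees with the $O(m/\log m+d)$ bound of~\cite{BD}. In this range the contribution is the lower bound, as the constructions of~\cite{PTC,GT} give only $\Omega(n/\log n)$. Taking $g=m=dn$ shows that, for all $2\le d<n$, the worst case for $n$ vertices and in-degree $d$ is
\[
\Theta\bigl(\min\{n,\ dn/\log n\}\bigr).
\]
Thus the factor $d$ in Loui's bound is necessary, and $o(n)$ pebbles suffice for all DAGs of in-degree $d$ if and only if $d=o(\log n)$.

Alwen, Blocki, and Pietrzak~\cite{ABP18} also use the graphs of~\cite{EGS} in a pebbling lower bound. They take the space bound from the DAGs of~\cite{PTC}, and add depth-robust graphs to force that space to be held for many steps. Lemma~\ref{lem:sweep} derives the space bound from robustness alone.

\section{Other applications of the sweep}

\subsection{DAGs with bounded topological depth}

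\begin{theorem}\label{thm:depth}
Let $2\le d<n$, $d\le m\le dn$, and $l\ge1$ be integers. Over the DAGs with at most $n$ vertices, at most $m$ edges, in-degree at most $d$, and depth at most $l$, the maxima of $S(G)$ and of $\Sbw(G)$ are both
\[
\Theta\left(\min\left\{n,\ ld,\ \sqrt{ml}+d,\ \frac{m}{\log m}+d\right\}\right).
\]
\end{theorem}
\begin{proof}
The upper bound $O(ld)$ is achieved by depth-first pebbling. The last two upper bounds are Theorems~11 and~8 of~\cite{BD}.

A star gives the lower bound $d$. It therefore suffices to prove a lower bound of $\Omega(\sigma)$, where $\sigma=\min\{n,ld,\sqrt{ml},m/\log m\}$. For a small constant $\varepsilon>0$, put
\[
k=\lceil\sigma/l\rceil\le d,\qquad N=\lfloor\varepsilon\sigma/k\rfloor\le\varepsilon l .
\]
If $N<2$, then $\sigma=O(d)$ and the star suffices. Otherwise, apply Lemma~\ref{lem:lanes}(a). We have
\[
Nk\log N\le\varepsilon\sigma\log m\le\varepsilon m,\qquad Nk^2\le\varepsilon\sigma(\sigma/l+1)\le2\varepsilon m .
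\]
The DAG thus has $O(\varepsilon m)$ edges, $O(\varepsilon\sigma+\varepsilon m/d)=O(\varepsilon n)$ vertices, and depth at most $2\varepsilon l$. For $\varepsilon$ small enough it meets all the constraints, and it needs $\Omega(Nk)=\Omega(\sigma)$ pebbles.
\end{proof}

\subsection{Time-space tradeoff for arbitrary in-degree}

For bounded in-degree, Lengauer and Tarjan~\cite{LeT} showed that the worst-case time for pebbling in space $S$ is $S\,2^{2^{\Theta(n/S)}}$. For general $d\ge2$, their algorithm makes $S\,2^{2^{O(dn/S)}}$ moves whenever $c_2(d\log d)\,n/\log n\le S\le n$, where $c_2$ is a constant (see also~\cite[Section~1]{BD}). The next theorem shows that the factor $d$ in the top exponent is necessary.

\begin{theorem}\label{thm:time}
There is a constant $c>0$ with the following property. For all integers $n$, $d\ge2$, and $1\le S\le cn$, there is a DAG with at most $n$ vertices and in-degree at most $d$ on which every full black-white schedule with space at most $S$, if one exists, makes at least $S\,2^{2^{cdn/S}}$ moves.
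\end{theorem}
\begin{proof}
Fix a small constant $\varepsilon>0$, and then a much smaller constant $c$. Put
\[
\lambda=dn/S\ge2/c,\qquad N=\lceil2^{\varepsilon\lambda}\rceil,\qquad S'=\lceil4S/c_0\rceil .
\]
By the choice of $c$, we may assume that $N$ exceeds any fixed constant, and that $\log N\le2\varepsilon\lambda$.

If $N\le S'$, apply Lemma~\ref{lem:lanes}(b) with $k=\lceil S'/N\rceil$, so that $S'\le Nk\le2S'$. The number of vertices is $O(S(1+\varepsilon\lambda/d))=O((c+\varepsilon)n)$, which is at most $n$. Since $S\le c_0Nk/4$, the number of moves is at least
\[
\frac k4\,2^{N/8}\ge\frac SN\,2^{N/8}\ge S\,2^{\sqrt N}\ge S\,2^{2^{c\lambda}} .
\]

If $N>S'$, apply Lemma~\ref{lem:lanes}(a) with $S'$ positions and $k=1$. The same estimate bounds the number of vertices by $n$, and there is no full schedule with space at most $S$.
\end{proof}

The worst-case time is therefore $S\,2^{2^{\Theta(dn/S)}}$ for $c_2(d\log d)\,n/\log n\le S\le cn$. In particular, all DAGs of in-degree $d=d(n)$ can be pebbled in polynomial time with $o(n)$ pebbles if and only if $d=o(\log\log n)$.

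\section{Conclusion}

Formula~\eqref{eq:main} determines the worst-case space complexity of DAG computations, up to a constant factor, throughout the range~\eqref{eq:range}. Its upper bound combines the savings due to recomputation and to separators. Its lower bound holds with white pebbles, and the same argument gives the worst case for bounded depth and the dependence of the time-space tradeoff on the in-degree.

Theorem~\ref{thm:upper} concerns space only. Unlike~\cite{BD}, we have not analyzed the length of the schedule or the time needed to construct it. The optimal time-space tradeoff for DAGs of given genus remains open. So does the question whether the separator bound for DAGs that exclude $K_h$ as a minor can be improved by a factor of $\log h$.

\end{document}
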